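# The price of one more factor in penalized tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized tensor decomposition fits a sum of rank-one arrays whose unit-length factors obey fused lasso or trend filtering constraints. We ask how much of the smoothing survives when the last factor is weak or absent, and answer this with exact constants for orthogonal signals. Let $n$ be the sum of the three side lengths. If at least two strong factors are present, one superfluous factor raises the squared error of the least-squares fit from $o(n)$ to $(2+o(1))n$. This holds for every shape of array and every fixed number of strong factors. Even when the rank is chosen correctly, the fit discards a weakest factor of squared weight below $2n$ and recovers one above $2n$. We also solve the two-factor problem for arbitrary weights, treat several superfluous factors, and show that a weight-dependent penalty restores the one-dimensional smoothing rates.

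## 1 Introduction

### 1.1 Smoothness and cancellation in multiway arrays

When a mode of a data array is indexed by time or space, one expects the latent factors along that mode to be smooth. Madrid-Padilla and Scott (2015) exploit this by placing generalized lasso penalties on the factors of a Parafac decomposition. The potential gain is large, since the cost of estimating a smooth factor need not grow with its length.

For several factors, those authors recommend a joint fit, and they choose the rank by adding factors until the explained variance levels off. In both of their data analyses they report that additional factors come out highly correlated. This raises a question about their criterion: *what does the last factor cost?*

One might expect a superfluous factor to be cheap, since it is constrained to be smooth. But the constraints act on unit vectors, and the weights multiplying those vectors are free. Nearly equal smooth terms can cancel and leave a rough remainder. Least squares must therefore choose between spending its last term on signal and using it to evade the constraints on the other terms.

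We determine when each choice is made and what error results. The main difficulty is to limit what cancellation can achieve. We prove that one extra term frees two unconstrained vectors in every mode, and no more than two, however many strong terms it can interact with.

### 1.2 Relation to previous work

Diverging, nearly cancelling components are a familiar feature of Parafac fits (Paatero, 2000; de Silva and Lim, 2008; Krijnen et al., 2008). Evert and De Lathauwer (2022) give noise levels below which a best approximation exists, and Zhou et al. (2020) study the effect of penalties on degeneracy in tensor regression. The arrays obtainable as limits of two or three terms are classified by de Silva and Lim (2008) and Buczyński and Landsberg (2014), and our constructions use their normal forms. We claim no novelty for the geometry of two terms. For equal weights it reduces to the overlap $3/4$ between the GHZ and W classes in Acín et al. (2001).

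Statistical guarantees for smooth decompositions mostly concern iterations run with the correct rank and a good start (Madrid-Padilla and Scott, 2015; Sun and Li, 2019; Han et al., 2024). We know of no earlier calculation of the error of the joint smooth fit, or of a threshold at which it gives up a true factor.

Our key lemma is related to the splitting theorem of Lovitz and Petrov (2023). That theorem concerns exact identities between rank-one terms, whereas we need approximate identities with unbounded weights. We also use the classical reduction of Parafac to an eigenvector problem, as presented by Evert and De Lathauwer (2022).

Penalties that scale with the weights were proposed by Yokota et al. (2016). Our version uses the exponent of van de Geer (2001) and a model-selection argument in the manner of Barron et al. (1999). Suzuki (2014) obtains rank-adaptive bounds for unstructured factors.

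### 1.3 Basic definitions

Arrays have side lengths $(n_1,n_2,n_3)=(L,T,S)$, and $n=L+T+S$. We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $X\times_m z$ for the contraction of mode $m$ with the vector $z$. The rank of an array is the least number of outer products that sum to it. Coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The matrix $D^{(k+1)}$ takes differences of order $k+1$. It defines trend filtering of order $k$, with $k=0$ giving the fused lasso.

### 1.4 Outline

Section 2 states the problem. Section 3 gives the error of the joint fit in its constrained and unconstrained forms. Section 4 analyzes a modified penalty, and Section 5 discusses what remains open. Proofs are in the appendix.

## 2 Penalized decompositions with several factors

We observe
$$
Y=X^*+E,\qquad X^*=\sum_{j=1}^R d_j^*\,u_j^*\circ v_j^*\circ w_j^*,\qquad d_1^*\ge\dots\ge d_R^*>0,
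$$
where $E$ has independent standard normal entries. The true factors are orthonormal within each mode, so the signal itself is perfectly conditioned. We set $d_j^*=0$ for $j>R$.

Given matrices $D_m$ and budgets $c_m>0$, let $\mathcal C_m=\{x:\|x\|=1,\ \|D_mx\|_1\le c_m\}$. An unpenalized mode has $D_m=0$. The problem with $J\ge R$ factors is
$$
\text{minimize }\Big\|Y-\sum_{j=1}^J d_j\,u_j\circ v_j\circ w_j\Big\|^2
\quad\text{over } d_j\in\mathbb R,\ u_j\in\mathcal C_1,\ v_j\in\mathcal C_2,\ w_j\in\mathcal C_3. \tag{1}
$$
Madrid-Padilla and Scott use unit vectors in their rank-one problems and in the multiple-factor update of their appendix. Their Section 3.4 relaxes to the unit ball. We keep the sphere, because on the ball one can remove any penalty by shrinking a factor and enlarging its weight.

A *fit* $\hat X$ is any feasible decomposition whose objective is within $o_P(n)$ of the infimum. We let $n\to\infty$ with $J$ and $R\ge1$ fixed and $L,T,S\ge J$. Put $b=d_1^*+\sqrt n$. Throughout Section 3 we assume that the constraints admit the truth and really do smooth.

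**(A1)** Every unit vector $x$ in the span of the true mode-$m$ factors has $\|D_mx\|_1<c_m$.

**(A2)** There are subspaces $\mathcal S_m$ of dimension $o(n)$, containing the true mode-$m$ factors, such that every vector of $\mathcal C_m$ is within distance $\eta$ of $\mathcal S_m$, where $\eta b=o(\sqrt n)$.

Condition (A1) holds if each true factor uses less than a fraction $R^{-1/2}$ of its budget. Condition (A2) is automatic in a mode of length $o(n)$.

For trend filtering with the usual scaling $c_m=\tau n_m^{-k-1/2}$, (A2) holds whenever $\tau b=o(n^{k+1})$. To see this, cut the index set into $q\le n_m$ nearly equal blocks. By Newton's interpolation formula, each $x\in\mathcal C_m$ is within $(2n_m/q)^{k+1/2}c_m=\tau(2/q)^{k+1/2}$ of a vector that is a polynomial of degree at most $k$ on each block. Now let $q/n\to0$ slowly.

## 3 The error of the joint fit

### 3.1 Constrained problem

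Define
$$
h=\min\{J-1,\,2\},\qquad \rho^2=\frac{(d_{J-1}^*)^2(d_J^*)^2}{(d_{J-1}^*)^2+(d_J^*)^2}.
$$
When the last factor is much weaker than the others, $\rho\sim d_J^*$. When it is superfluous, $\rho=0$.

**Theorem 1.** *Assume (A1) and (A2). Suppose that either $J=2$, or $J\ge3$ and $d_{J-1}^*/\sqrt n\to\infty$. Let $\rho^2/n\to\theta\in[0,\infty]$, and let $\hat X$ be any fit, with weights $\hat d_j$.*

*(a) If $\theta>h$, then $\|\hat X-X^*\|^2=o_P(n)$ and $\max_j|\hat d_j|=O_P(b)$.*

*(b) If $\theta<h$, then in probability*
$$
\frac{\|\hat X-X^*\|^2}{n}\to\theta+h,\qquad
\frac{\|Y-\hat X\|^2-\|E\|^2}{n}\to\theta-h,\qquad
\frac{\max_j|\hat d_j|}{b}\to\infty .
$$
*If moreover $J\ge3$ and $\theta>0$, the last factor is lost: $\langle\hat X,u_J^*\circ v_J^*\circ w_J^*\rangle=o_P(d_J^*)$.*

For $J\ge3$, the error therefore *increases* from $2n$ to $4n$ as the last factor gets stronger, and then drops to $o(n)$. A rank-one array has about $n$ free parameters, so one superfluous smooth factor costs as much as two unsmoothed ones. The constants do not depend on the order of the penalty, the budgets, or the shape of the array.

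For $J=2$ the transition occurs at $n\{(d_1^*)^{-2}+(d_2^*)^{-2}\}=1$. In case (b) the weights diverge although $\|\hat X\|=O_P(b)$, so the normalized terms become linearly dependent.

### 3.2 Unconstrained version

The same conclusions hold when the penalties enter the objective, as in
$$
\Big\|Y-\sum_{j=1}^J d_j\,u_j\circ v_j\circ w_j\Big\|^2+\sum_{j=1}^J\big(\lambda_1\|D_1u_j\|_1+\lambda_2\|D_2v_j\|_1+\lambda_3\|D_3w_j\|_1\big), \tag{2}
$$
with unit factors and $\lambda_m>0$.

**Corollary 2.** *Suppose that $\lambda_m\|D_mx\|_1=o(n)$ uniformly over unit $x$ in the span of the true mode-$m$ factors. Suppose also that (A2) holds with $c_m=Cn/\lambda_m$ for every constant $C$. Then Theorem 1 holds for any decomposition within $o_P(n)$ of the infimum of (2).*

For instance, take trend filtering in a mode of length comparable to $n$, with true factors satisfying $\|D_mx\|_1=O(n^{-k-1/2})$. Both conditions hold for $\lambda_m\asymp b\,n^{k+1/2}\sqrt{\log n}$, provided $b\sqrt{\log n}=o(n)$. When $d_1^*\gtrsim\sqrt n$, this is the tuning suggested by Madrid-Padilla and Scott, converted from their multilinear objective to a sum of squares.

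### 3.3 A toy example

Let $w$ be strictly feasible and let $x$ be arbitrary. Then
$$
u\circ v\circ(dw+x)=\epsilon^{-1}u\circ v\circ(w+\epsilon x)-(\epsilon^{-1}-d)\,u\circ v\circ w .
$$
For small $\epsilon$, both terms on the right are feasible after normalization. This is how a spare term frees one vector. To free a second, three nearly equal terms must jointly represent two true factors.

For a numerical illustration, take a cubic array with fused lasso constraints and fixed $\tau$. Let $J=R=3$, $d_1^*=d_2^*=n^{0.6}$ and $d_3^*=\sqrt n$. The rank and the constraints are both correct, yet every fit omits the third factor and has squared error $(3+o_P(1))n$. The estimator of Section 4 has squared error of order at most $n^{0.4}$.

### 3.4 Multiple spare factors

In the flu and motion capture data of Madrid-Padilla and Scott, one mode is much longer than the other two. For this shape we can allow any number of spare factors.

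**Theorem 3.** *Assume (A1) and (A2). Let $L+T=o(S)$, leave the first two modes unpenalized, and let $J>R$. Put $g=\min\{2(J-R),\,J-1\}$.*

*(a) The feasible set of (1) contains an affine subspace of dimension $gS$ through $X^*$.*

*(b) If $J\ge2R-1$, every fit has $\|\hat X-X^*\|^2=(J-1+o_P(1))S$. With the smoothness constraint removed, the error is $(J+o_P(1))S$.*

Thus $R-1$ spare factors are enough to undo the smoothing of all but one factor.

## 4 Convergence analysis for a weight-dependent penalty

These losses can be avoided by charging each term for its weight. For $d\ge0$ and a unit vector $x$, define
$$
\pi_m(d,x)=\Big\{(1+d)\big(1+n_m^{k_m+1/2}\|D^{(k_m+1)}x\|_1\big)\Big\}^{2/(2k_m+3)}
$$
in a mode with trend filtering of order $k_m\le n_m-2$. In an unpenalized mode, put $\pi_m(d,x)=n_m\log(e+d)$. For a decomposition with nonnegative weights, let
$$
\operatorname{pen}=\sum_j\{\pi_1(d_j,u_j)+\pi_2(d_j,v_j)+\pi_3(d_j,w_j)\}.
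$$
Let $\tilde X$ minimize $\|Y-X\|^2+\lambda\operatorname{pen}$, to within $1$, over decompositions of all lengths.

**Theorem 4.** *There is a constant $C\ge1$, depending only on the orders $k_m$, with the following property. Let $X^*$ be an arbitrary array, $t\ge1$ and $\lambda\ge Ct$. For any fixed decomposition $X^\circ$ with penalty $\operatorname{pen}^\circ$, with probability at least $1-2e^{-t}$,*
$$
\|\tilde X-X^*\|^2\le3\|X^\circ-X^*\|^2+2\lambda(\operatorname{pen}^\circ+2).
$$

Taking $X^\circ=X^*$, each smooth factor contributes the usual rate for one-dimensional trend filtering. The rank need not be known, and the true factors may be arbitrarily correlated.

## 5 Discussion

Constraints on normalized factors do not by themselves regularize a joint decomposition. Theorem 1 locates the failure exactly, and Theorem 4 shows that it comes from the criterion rather than from the estimation problem.

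Our results concern near-global minimizers. Alternating algorithms may stop elsewhere, and thresholded updates need not minimize the joint criterion at all (Allen, 2012). The correlated factors reported by Madrid-Padilla and Scott are consistent with Theorem 1, but we have not shown that it explains them. We also give no efficient algorithm for $\tilde X$.

Two cases remain open. For strong signals and one long mode, Theorems 1 and 3 show that the error is $(g+o_P(1))S$ when $J=R+1$ or $J\ge2R-1$. This covers every overfitted model with $J\le5$, but we have not determined the error when $R+2\le J\le2R-2$. Nor have we found the threshold when $J\ge3$ and several weights are of order $\sqrt n$.

## A Proof of technical results

### A.1 Notation and noise bounds

Let $P_m$ be the orthogonal projection onto $\mathcal S_m$, and let $Q_m=I-P_m$. Applying $P_m$ or $Q_m$ in each mode splits an array $Z$ into eight orthogonal blocks, none of larger rank than $Z$. Write $Z_0$ for the block with no $Q$, and $Z_m$ for the block with $Q$ in mode $m$ only, $m=1,2,3$. We call the remaining four blocks *doubly rough*. Note that $X^*=X_0^*$.

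For an array $X$, put $\Delta=X-X^*$ and
$$
F(X)=\|Y-X\|^2-\|E\|^2=\|\Delta\|^2-2\langle E,\Delta\rangle .
$$

**Lemma 5.** *There are $C=C(J)$ and $\epsilon_n\to0$ such that the following hold with probability tending to one. For every $Z$ of rank at most $2J$,*
$$
|\langle E,Z\rangle|\le C\sqrt n\,\|Z\|,\qquad |\langle E,Z_0\rangle|\le\epsilon_n\sqrt n\,\|Z_0\|. \tag{3}
$$
*For every matrix $N=P_1NP_2$ of rank at most $J$ and every $x\in\mathbb R^S$,*
$$
\langle E,N\circ x\rangle\le(\sqrt{n_3}+\epsilon_n\sqrt n)\,\|N\|\,\|x\|, \tag{4}
$$
*and likewise in the other two modes.*

*Proof.* For a set $\mathcal U$ of unit vectors, let $\omega(\mathcal U)=\mathbb E\sup_{x\in\mathcal U}\langle z,x\rangle$ with $z$ standard normal. For two such sets and a standard normal matrix $G$, the Chevet–Gordon inequality (Gordon, 1985) gives $\mathbb E\sup_{x\in\mathcal U,y\in\mathcal V}x^\top Gy\le\omega(\mathcal U)+\omega(\mathcal V)$.

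Applying it twice, the supremum of $\langle E,\cdot\rangle$ over unit rank-one arrays has mean at most $\sum_m\sqrt{n_m}$. With factors restricted to the $\mathcal S_m$, the mean is at most $\sum_m\sqrt{\dim\mathcal S_m}=o(\sqrt n)$. The supremum in (4), over unit $N$ and $x$, has mean at most $\sqrt{n_3}+\sqrt J(\sqrt{\dim\mathcal S_1}+\sqrt{\dim\mathcal S_2})$. All these suprema are $1$-Lipschitz in $E$, so their fluctuations are $O_P(1)$.

Finally, an array of rank at most $2J$ is a sum of at most $(2J)^2$ orthogonal rank-one arrays, as one sees by expanding its first two modes in orthonormal bases. This gives (3). ∎

We also use an elementary fact, proved by drawing $z$ uniformly from the unit sphere of the span.

**(R)** For any $J$ unit vectors, some unit vector $z$ has inner product at least $\delta_J>0$ in absolute value with each of them.

### A.2 Feasible arrays with small residuals

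**Lemma 6.** *Under the hypotheses of Theorem 1 with $\theta<\infty$, the infimum of $F$ over the feasible set is at most $(\theta-h)n+o_P(n)$.*

*Proof.* For an angle $\phi$, let
$$
u=\cos\phi\,u_1^*+\sin\phi\,u_2^*,\qquad u'=-\sin\phi\,u_1^*+\cos\phi\,u_2^*,
$$
and define $v,v',w,w'$ in the same way. Put
$$
\mathcal T=\{x_1\circ v\circ w+u\circ x_2\circ w+u\circ v\circ x_3:\ x_m\in\mathbb R^{n_m}\},
$$
$$
\Phi(y_1,y_2,y_3)=y_1\circ y_2\circ w+y_1\circ v\circ y_3+u\circ y_2\circ y_3 .
$$
Expanding in the rotated bases, the sum of the first two true terms is an element of $\mathcal T$ plus $\gamma\,\Phi(u',v',w')+\gamma'\,u'\circ v'\circ w'$, where
$$
\gamma=\sin\phi\cos\phi\,(d_1^*\sin\phi+d_2^*\cos\phi),\qquad \gamma'=d_2^*\cos^3\phi-d_1^*\sin^3\phi .
$$

By (A1), for arbitrary $x_m,y_m$ and small $t$, the array
$$
(u+ty_1+t^2x_1)\circ(v+ty_2+t^2x_2)\circ(w+ty_3+t^2x_3)
$$
is a feasible term. First differences in $t$ show that every element of $\mathcal T$ is a limit of sums of two feasible terms. Second differences show that, for $\gamma\ne0$, every element of $\mathcal T+\gamma\Phi(y_1,y_2,y_3)$ is a limit of sums of three. Since $F$ is continuous, such limits may be used to bound its infimum.

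*Case $J=2$.* Take $\tan\phi=-d_2^*/d_1^*$. Then $\gamma=0$ and $|\gamma'|=\rho$, so $X^*$ is at distance $\rho$ from $\mathcal T$. If $R=1$, this just means $\phi=0$ and $X^*\in\mathcal T$. The space $\mathcal T$ is nonrandom and has dimension $n-2$. The projection of $Y$ onto it therefore has $F=\rho^2-n+O_P(\rho+\sqrt n)$.

*Case $J\ge3$.* Omit the last true term, keep terms $3,\dots,J-1$, and spend three terms on the first two. Take $\phi\in(0,\pi/4]$ with $\tan^3\phi=d_2^*/d_1^*$. Then $\gamma'=0$ and
$$
\gamma\ge d_1^*\sin^2\phi\cos\phi\ge d_2^*\cos^3\phi\ge d_2^*/3,
$$
so $\gamma/\sqrt n\to\infty$.

Let $x_m,z_m$ be orthogonal to the first two true factors of mode $m$, and set $(y_1,y_2,y_3)=(u',v',w')+(z_1,z_2,z_3)/\gamma$. We obtain a limit of feasible arrays with
$$
\Delta=-d_J^*\,u_J^*\circ v_J^*\circ w_J^*+Z+\gamma^{-1}\Phi(z_1,z_2,z_3).
$$
Here $Z$ is the sum of $x_1\circ v\circ w$, $z_1\circ(v'\circ w+v\circ w')$, and the four analogous arrays for the other modes. These six arrays are orthogonal to one another and to the last true term. Hence $Z$ ranges over a fixed subspace of dimension $2(n-6)$, and $\|z_m\|\le\|Z\|$.

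Let $Z$ be the projection of $E$ onto this subspace. The last summand of $\Delta$ then has rank at most three and norm $O_P(n/\gamma)=o_P(\sqrt n)$. By (3), $F=(d_J^*)^2-2n+o_P(n)$. Finally, $(d_J^*)^2/n\to\theta$, because $(d_J^*)^2\le2\rho^2=O(n)$ and $d_{J-1}^*/\sqrt n\to\infty$. ∎

### A.3 Diverging sums of rank-one matrices

Fix $p\ge J\ge2$ and put $r=J-1$. Consider a sequence of linear maps $K\xi=\sum_{j=1}^J\xi_jM_j$, where the $M_j$ are $p\times p$ matrices of rank at most one. We suppress the sequence index. Call a matrix *attained* if its distance from the range of $K$ tends to zero.

**Lemma 7.** *Suppose that $K\alpha$ is bounded for some sequence of vectors $\alpha$ with $\min_j|\alpha_j|$ bounded away from zero.*

*(a) If $J\ge3$ and $e_1e_1^\top,\dots,e_re_r^\top$ are attained, then the third largest singular value of $K$ is bounded.*

*(b) If in addition some attained matrix $B$ has $B_{JJ}\ne0$, then $K$ is bounded.*

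*(c) If $J=2$ and the leading $2\times2$ minor takes both signs on attained matrices, then $K$ is bounded.*

*Proof.* Sufficiently small perturbations of the $M_j$, within matrices of rank one, affect neither the hypotheses nor the conclusions. So we may assume that the $M_j$ are linearly independent.

Let $\ell_j$ be a linear functional of norm one on the range of $K$ that vanishes on $M_i$ for all $i\ne j$. Any subsequence has a further subsequence along which the range converges to a $J$-dimensional space $\mathcal A$ and each $\ell_j$ converges to a unit functional $\bar\ell_j$ on $\mathcal A$. Let $\mathcal N$ be the common kernel of the $\bar\ell_j$.

If a singular value of $K$ diverges, its left singular vector is $K\xi$ with $\xi\to0$. Then
$$
\ell_j(K\xi)=(\xi_j/\alpha_j)\,\ell_j(K\alpha)\to0 .
$$
So the number of diverging singular values is at most $\dim\mathcal N$. It suffices to show that $\dim\mathcal N\le2$ in (a), and that $\mathcal N=0$ in (b) and (c).

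**(a)** We have $\mathcal A=\mathcal D+\mathbb RB$, where $\mathcal D$ is spanned by the $e_ie_i^\top$ with $i\le r$, and $B\notin\mathcal D$.

We first reduce to $p=r$. For $r\times p$ matrices $A_1=[I_r\ \,G_1]$ and $A_2=[I_r\ \,G_2]$, the off-diagonal entries of $A_1BA_2^\top$ are polynomials in $G_1,G_2$. Since $r\ge2$, every entry of $B$ other than $B_{11},\dots,B_{rr}$ occurs among their coefficients. So some fixed choice makes $A_1BA_2^\top$ nondiagonal. After rescaling one row of $A_1$ by a nonzero constant, its vectors of row sums and column sums differ.

The map $N\mapsto A_1NA_2^\top$ is injective on $\mathcal A$, hence uniformly so on the range of $K$ from some point on. Applying it preserves $\dim\mathcal N$. We may therefore assume that $p=r$, that $\mathcal D$ consists of all diagonal matrices, and that
$$
\beta=B\mathbf 1-B^\top\mathbf 1\ne0 .
$$
The map $\Psi(N)=(N\mathbf 1,N^\top\mathbf 1)$ is then injective on $\mathcal A$. Indeed, if $N\in\mathcal D+sB$ and $\Psi(N)=0$, subtracting the two components gives $s\beta=0$. Thus $N$ is diagonal with zero row sums.

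Write $M_j=x_jy_j^\top$. After another negligible perturbation, $\mathbf 1^\top x_j$ and $\mathbf 1^\top y_j$ are nonzero. The pairs $(f,f')\in\mathbb R^{2r}$ satisfying
$$
\frac{f^\top x_j}{\mathbf 1^\top x_j}=\frac{f'^\top y_j}{\mathbf 1^\top y_j},\qquad j=1,\dots,J, \tag{5}
$$
form a space of dimension at least $2r-J=r-1$. Choose an $(r-1)$-dimensional subspace of it, and pass to a subsequence along which this converges to $\mathcal V$.

Take solutions $(f,f')$ converging to any given $(\bar f,\bar f')\in\mathcal V$, and let $\varepsilon_j$ be the common value in (5). Define an operator $G$ on the range of $K$ by $GM_j=\varepsilon_jM_j$. Checking on each $M_j$ gives
$$
\Psi(GN)=(Nf',\,N^\top f).
$$
Since $\Psi$ is injective on $\mathcal A$, the operators $G$ are bounded. Let $\bar G$ be a subsequential limit.

Write $\bar G(e_ie_i^\top)=\operatorname{diag}(z)+sB$. The last display gives
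$$
z+sB\mathbf 1=\bar f'_ie_i,\qquad z+sB^\top\mathbf 1=\bar f_ie_i ,
$$
so $s\beta=(\bar f'_i-\bar f_i)e_i$. The entries of $\beta$ sum to zero, which forces $\bar f'_i=\bar f_i$ and then $s=0$. Thus $\bar f'=\bar f$, and every $\bar f_i$ is an eigenvalue of $\bar G$.

It follows that the vectors $\bar f$ form an $(r-1)$-dimensional subspace of $\mathbb R^r$. This subspace projects onto some $r-1$ coordinates, so we can choose $\bar f$ with at least $r-1$ distinct entries. For this choice, $\bar G$ has at least $r-1$ distinct eigenvalues.

The bounded numbers $\varepsilon_j$ are the eigenvalues of $G$, and $\ell_jG=\varepsilon_j\ell_j$. In the limit, every eigenvalue of $\bar G$ therefore has one of the $\bar\ell_j$ as a left eigenvector. Hence at least $r-1$ of the $\bar\ell_j$ are linearly independent, and $\dim\mathcal N\le J-(r-1)=2$.

**(b)** Let $q(N)$ be the leading $J\times J$ minor of $N$. The leading block of $K\xi$ has the form $U\operatorname{diag}(\xi)V^\top$ with $U,V$ square. So on the range of $K$, the polynomial $q$ is a multiple of $\prod_j\ell_j$. Since $\prod_j\bar\ell_j\ne0$, we may pass to the limit and obtain
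$$
q=\kappa\prod_j\bar\ell_j\quad\text{on }\mathcal A \tag{6}
$$
for some real $\kappa$. The derivative of $q$ along any element of $\mathcal N$ thus vanishes on $\mathcal A$.

Under the hypothesis of (b), $\mathcal A=\mathcal D+\mathbb RB$ for the given $B$, and
$$
q\Big(\sum_{i\le r}z_ie_ie_i^\top+sB\Big)=sB_{JJ}\,z_1\cdots z_r+O(s^2).
$$
Suppose the derivative along $(z^0,s^0)$ vanishes identically. Setting $s=0$ gives $s^0=0$. The coefficient of $s$ then gives $\sum_iz_i^0\prod_{l\ne i}z_l\equiv0$, so $z^0=0$. Hence $\mathcal N=0$.

**(c)** Identity (6) also holds for $J=2$. If $\mathcal N\ne0$, then $\bar\ell_1=\pm\bar\ell_2$, and $q$ cannot take both signs on $\mathcal A$. ∎

### A.4 Proof of Theorem 1

The truth is feasible and $F(X^*)=0$. There are therefore events of probability tending to one on which (3) and (4) hold and the fit $X=\hat X$ satisfies
$$
F(X)\le\min\{0,\theta-h\}\,n+o(n), \tag{7}
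$$
with a nonrandom remainder; here we used Lemma 6. It suffices to prove the conclusions along an arbitrary sequence of outcomes in these events. The rest of the argument is deterministic, and we pass to subsequences freely.

By (3) and (7), $\|\Delta\|=O(\sqrt n)$, and hence $\|X\|=O(b)$. Let $U,V,W$ be the matrices of fitted factors, and let $d_j$ be the fitted weights.

**Step 1: blocks that are rough in one mode.** Define $K\xi=b^{-1}\sum_j\xi_jd_ju_jv_j^\top$, so that $X\times_3z=bKW^\top z$. In each of the first two modes, use an orthonormal basis for the span of the true and fitted factors, beginning with the true ones. After padding with zeros, we are in the setting of Section A.3 with $p=2J$.

Choose $z$ by (R) for $w_1,\dots,w_J$, and put $\alpha=W^\top z$. Then $|\alpha_j|\ge\delta_J$ and $K\alpha=b^{-1}X\times_3z$ is bounded. In particular, the smallest singular value of $K$ is bounded.

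For $i\le R$, the range of $K$ contains
$$
N_i=(d_i^*)^{-1}X\times_3w_i^*=e_ie_i^\top+O(\sqrt n/d_i^*). \tag{8}
$$
So Lemma 7(a) applies when $J\ge3$. In all cases, the $(h+1)$st singular value of $K$ is bounded.

Let $\Pi$ project onto the span of the $h$ leading right singular vectors of $K$, and split $K=K\Pi+K(I-\Pi)$. Since $\|Q_3w_j\|\le\eta$, the second part contributes to $\Delta_3=X_3$ an array of rank at most $J$ and norm $O(b\eta)=o(\sqrt n)$. The first part contributes a sum of at most $h$ arrays $N\circ x$, where the matrices $N=P_1NP_2$ are orthonormal and have rank at most $J$. Now apply (3), (4) and the Cauchy–Schwarz inequality. The other modes are symmetric, so
$$
\langle E,\Delta_m\rangle\le\sqrt{hn_m}\,\|\Delta_m\|+o(n),\qquad m=1,2,3. \tag{9}
$$

**Step 2: the doubly rough blocks have norm $o(\sqrt n)$.** By symmetry, it suffices to show this for the array $X'$ obtained from $X$ by applying $Q_1$ and $Q_2$.

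Suppose first that $J=2$. Choose signs so that $u_1^\top u_2\ge0$ and $v_1^\top v_2\ge0$. Put $u_\pm=(u_1\pm u_2)/2$ and $v_\pm=(v_1\pm v_2)/2$. Every slice $N=X\times_3e_i$ has the form
$$
N=s(u_+v_+^\top+u_-v_-^\top)+t(u_+v_-^\top+u_-v_+^\top).
$$
The four matrices are orthogonal, and $\|u_+\|,\|v_+\|\ge2^{-1/2}$. So $|s|$, $|t|\|u_-\|$ and $|t|\|v_-\|$ are each at most $2\|N\|$. Since $\|Q_1u_\pm\|,\|Q_2v_\pm\|\le\eta$, we get $\|Q_1NQ_2\|=O(\eta\|N\|)$. Summing squares over slices gives $\|X'\|=O(\eta b)=o(\sqrt n)$.

Now let $J\ge3$ and $r=J-1$, and suppose that $\|X'\|\ge\delta\sqrt n$ along a subsequence. Since $X'$ has rank at most $J$, there are unit vectors $a\perp\mathcal S_1$ and $a'\perp\mathcal S_2$ for which the vector $x\in\mathbb R^S$ defined by
$$
z^\top x=n^{-1/2}\langle X,a\circ a'\circ z\rangle
$$
has norm at least $\delta/J$. It is also bounded, because $X$ may be replaced by $\Delta$ in this formula.

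Let $A$ be the $J\times L$ matrix with rows $u_i^*/\sqrt{d_i^*}$ for $i\le r$, followed by $a/n^{1/4}$. Define $A'$ likewise from the $v_i^*$ and $a'$. Since $\|\Delta\|=O(\sqrt n)$ and $d_r^*/\sqrt n\to\infty$, for bounded $z$ we have
$$
H(z):=A(X\times_3z)A'^\top=\operatorname{diag}(z^\top w_1^*,\dots,z^\top w_r^*,z^\top x)+o(1).
$$
Using (R), choose a unit $z$ so that, along a subsequence, $H=H(z)$ converges to an invertible diagonal matrix $\bar H$. Put $z'=\sum_{i\le r}i\,(z^\top w_i^*)w_i^*$. Along a further subsequence, both $H(z')H^{-1}$ and $H(z')^\top H^{-\top}$ converge to $\operatorname{diag}(1,\dots,r,\mu)$ for some $\mu$.

We also have $H=(AU)\Lambda(A'V)^\top$ and $H(z')=(AU)\Lambda'(A'V)^\top$, with $\Lambda,\Lambda'$ diagonal. The matrices $AU$, $A'V$ and $\Lambda$ are square, hence invertible. So $Au_j$ is an eigenvector of $H(z')H^{-1}$, and $A'v_j$ is an eigenvector of $H(z')^\top H^{-\top}$ with the same eigenvalue. Moreover,
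$$
(A'v_{j'})^\top H^{-1}Au_j=0\qquad\text{for }j\ne j'.
$$

Let $\bar u_j,\bar v_j$ be limits of the normalized eigenvectors. If $\mu\notin\{1,\dots,r\}$, some $\bar u_j$ equals $\pm e_J$. If $\mu=i\le r$, there are $j\ne j'$ with $\bar u_j,\bar v_{j'}\in\operatorname{span}(e_i,e_J)$. These cannot both be $\pm e_i$, since $\bar v_{j'}^\top\bar H^{-1}\bar u_j=0$.

After exchanging the two modes if necessary, some $\bar u_j$ therefore has a nonzero last coordinate. As $|a^\top u_j|\le\eta$, this gives $\|Au_j\|=O(\eta n^{-1/4})$. But
$$
u_j=(X\times_3z)A'^\top H^{-1}Au_j,\qquad \|(X\times_3z)A'^\top\|=O\big(\sqrt{d_1^*}+n^{1/4}\big)=O(\sqrt b).
$$
Hence $1=\|u_j\|^2=O(\eta^2b/\sqrt n)=o(1)$, a contradiction.

Combining this step with (3) and (9), we obtain
$$
F(X)\ge\|\Delta_0\|^2+\sum_{m=1}^3\big(\|\Delta_m\|-\sqrt{hn_m}\big)^2-hn-o(n), \tag{10}
$$
$$
\|\Delta\|^2=\sum_{m=0}^3\|\Delta_m\|^2+o(n). \tag{11}
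$$

**Step 3: the cost of divergence.** We claim that if $\theta>0$ and $\max_j|d_j|/b\to\infty$, then
$$
\|\Delta_0\|\ge(1-o(1))\rho. \tag{12}
$$
Under these conditions $\|K\|\to\infty$. All the matrices in (8) are bounded, since $d_J^*\ge\rho$.

If $J\ge3$, Lemma 7(b) forces $(N_J)_{JJ}\to0$. In other words,
$$
\langle X,u_J^*\circ v_J^*\circ w_J^*\rangle=o(d_J^*). \tag{13}
$$
This gives $\|\Delta_0\|\ge(1-o(1))d_J^*$, and hence (12).

If $J=2$, let $a_i$ be the distance from the leading $2\times2$ block of $N_i$ to $e_ie_i^\top$. Then $\sum_i(d_i^*a_i)^2\le\|\Delta_0\|^2$, so $a_1+a_2\le\|\Delta_0\|/\rho$ by Cauchy–Schwarz. Suppose this ratio is at most $1-\delta$ along a subsequence. The limits of $N_1\pm N_2$ then have leading blocks within $1-\delta$ of $\operatorname{diag}(1,\pm1)$. Their determinants have opposite signs, contradicting Lemma 7(c).

**Step 4: conclusion.** Every subsequence has a further subsequence along which $\max_j|d_j|/b$ is either bounded or divergent. In the bounded case, $\|\Delta-\Delta_0\|\le3\eta\sum_j|d_j|=o(\sqrt n)$, so (3) gives
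$$
F(X)=\|\Delta\|^2+o(n). \tag{14}
$$

If $\theta>h$, divergence is impossible by (7), (10) and (12). Then (7) and (14) give $\|\Delta\|^2=o(n)$, proving (a).

If $\theta<h$, boundedness is impossible by (7) and (14). So the weights diverge and $\|\Delta_0\|^2\ge\theta n-o(n)$, by (12) if $\theta>0$ and trivially otherwise. Comparing (7) with (10) gives
$$
F(X)=(\theta-h)n+o(n),\qquad \|\Delta_0\|^2=\theta n+o(n),\qquad \|\Delta_m\|^2=hn_m+o(n).
$$
Now (11) and (13) prove (b). ∎

### A.5 Proofs of Corollary 2 and Theorem 3

*Corollary 2.* By the first bound in (3), $F\ge-C^2n$ on all arrays of rank at most $J$. Comparing with the truth, the fitted decomposition has total penalty at most $(C^2+1)n$ with probability tending to one. It is thus feasible for the budgets $c_m=(C^2+1)n/\lambda_m$.

The decompositions in Lemma 6 have factors arbitrarily close to unit vectors in the true spans, so their penalties can be taken to be $o(n)$. Therefore (7) holds. The proof of Theorem 1 used only feasibility and (7). ∎

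*Theorem 3(a).* Put $\nu=J-R$ and $r=\min\{R,\nu+1\}$, so that $g=r-1+\nu$. Extend $v_1^*,\dots,v_r^*$ to an orthonormal system of $\nu+1$ vectors. Let $v(t)$ be the polynomial curve of degree $\nu$ that takes these values at $t=1,\dots,\nu+1$. Let $u(t)$ have degree $r-1$, with $u(i)=u_i^*$ for $i\le r$. Write
$$
M(t)=u(t)v(t)^\top=\sum_{l=0}^g t^lC_l .
$$
The coordinates of $u(t)$ and $v(t)$ span all polynomials of degrees at most $r-1$ and $\nu$, respectively. Their products span all polynomials of degree at most $g$, so the $C_l$ are linearly independent.

The first $r$ true terms sum to $\sum_lC_l\circ x_l$, where $x_l=\sum_{i\le r}d_i^*i^lw_i^*$. By (A1), $x_g/\|x_g\|$ is strictly feasible. Keep $x_g$ and replace $x_0,\dots,x_{g-1}$ by arbitrary vectors.

Interpolation at $0,\epsilon,\dots,g\epsilon$ gives $C_l=\epsilon^{-l}\sum_j\beta_{lj}M(j\epsilon)$, where the $\beta_{lj}$ do not depend on $\epsilon$ and every $\beta_{gj}\ne0$. Thus
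$$
\sum_{l=0}^gC_l\circ x_l=\epsilon^{-g}\sum_{j=0}^gM(j\epsilon)\circ\big(\beta_{gj}x_g+O(\epsilon)\big).
$$
For small $\epsilon$, these $g+1$ terms are feasible. Together with the other $R-r$ true terms they number $J$. Varying $x_0,\dots,x_{g-1}$ produces the required subspace.

*Theorem 3(b).* Here $g=J-1$. Projecting $Y$ onto the subspace from (a) shows that $F(\hat X)\le-gS+o_P(S)$.

Take $\mathcal S_1$ and $\mathcal S_2$ to be the whole spaces, so that $\Delta=\Delta_0+\Delta_3$. In Step 1, the bound on the smallest singular value of $K$ required no lower bound on the true weights. So (9) holds in mode 3 with $g$ in place of $h$, and
$$
F(\hat X)\ge\|\Delta_0\|^2+\big(\|\Delta_3\|-\sqrt{gS}\big)^2-gS-o_P(S).
$$
The two bounds give $\|\Delta\|^2=gS+o_P(S)$.

Without the constraint, the same lower bound holds with $g=J$, by taking $\Pi=I$. For the upper bound, fix $J$ independent rank-one matrices that include the $u_i^*v_i^{*\top}$, and let their third-mode vectors vary freely. ∎

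### A.6 Proof of Theorem 4

Constants $C$ depend only on the orders $k_m$. Write $\mathcal H(\cdot,\epsilon)$ for the logarithm of the covering number at radius $\epsilon$.

Birman and Solomjak (1967) show that the functions on $[0,1]$ with $\|f\|_{L^2}+\operatorname{TV}(f^{(k)})\le\tau$ have $L^2$ entropy at most $C(\tau/\epsilon)^{1/(k+1)}$. For $x\in\mathbb R^p$, put $f=\sqrt p\sum_ix_iB_i$, where the $B_i$ are the $p$ uniform B-splines of degree $k$ and knot spacing $1/(p-k)$ that meet $(0,1)$. Local linear independence of B-splines gives $\|f\|_{L^2}\asymp\|x\|$. Differentiation gives $\operatorname{TV}(f^{(k)})\le p^{k+1/2}\|D^{(k+1)}x\|_1$. So the same entropy bound holds for unit vectors with $1+p^{k+1/2}\|D^{(k+1)}x\|_1\le\tau$.

For an integer $s\ge1$, let $\mathcal G_s$ be the set of single terms with penalty at most $s$. We claim that
$$
\mathcal H(\mathcal G_s,\epsilon)\le Cs^{3/2}/\epsilon,\qquad 0<\epsilon\le2\sqrt s. \tag{15}
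$$
There are at most $Cs$ nonempty dyadic ranges $1+d\in[\kappa,2\kappa)$, and each has $\log\kappa\le Cs$. Within one range, it suffices to approximate $d$ to accuracy $\epsilon/4$ and each factor to accuracy $\epsilon/(8\kappa)$.

- The weight contributes at most $\log(1+4\kappa/\epsilon)$.
- A smooth factor has $\tau\le s^{k+3/2}/\kappa$, and contributes at most $Cs(\sqrt s/\epsilon)^{1/(k+1)}$.
- An unpenalized factor contributes at most $n_m\log(1+16\kappa/\epsilon)\le s+16s/\epsilon$.

Each contribution is at most $Cs^{3/2}/\epsilon$, which proves (15).

Let $\Omega_s$ be the supremum of $\langle E,Z-Z'\rangle$ over $Z,Z'\in\mathcal G_s$ with $\|Z-Z'\|\le2\sqrt s$. Dudley's inequality gives
$$
\mathbb E\,\Omega_s\le C\int_0^{2\sqrt s}\mathcal H(\mathcal G_s,\epsilon)^{1/2}\,d\epsilon\le Cs .
$$
Also, $\Omega_s$ is $2\sqrt s$-Lipschitz in $E$. By Gaussian concentration and a union bound, with probability at least $1-e^{-t}$ we have $\Omega_s\le Cts$ for all $s$.

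Partition each $\mathcal G_s$ into at most $e^{Cs}$ cells of diameter at most $2\sqrt s$. Given a decomposition, let $s_j$ be the penalty of its $j$th term, rounded up. Its *type* is the list of the $s_j$ together with the cells containing its terms. Put $\sigma=\sum_js_j$, so that $\sigma\le2\operatorname{pen}$. At most $2^\sigma e^{C\sigma}$ types share a given $\sigma$.

For each type, fix a representative $X'$ whose distance from $X^\circ$ is within $1$ of the infimum for that type. By another union bound, with probability at least $1-e^{-t}$, all representatives satisfy
$$
\langle E,X'-X^\circ\rangle\le\|X'-X^\circ\|\sqrt{Ct(\sigma+1)}.
$$
If $X$ has representative $X'$, then $\langle E,X-X'\rangle\le\sum_j\Omega_{s_j}$ and $\|X'-X^\circ\|\le\|X-X^\circ\|+1$. On both events, every decomposition therefore satisfies
$$
2\langle E,X-X^\circ\rangle\le\tfrac14\|X-X^\circ\|^2+Ct(\operatorname{pen}+1).
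$$

The definition of $\tilde X$ gives
$$
\|\tilde X-X^*\|^2+\lambda\,\widetilde{\operatorname{pen}}\le\|X^\circ-X^*\|^2+\lambda\operatorname{pen}^\circ+2\langle E,\tilde X-X^\circ\rangle+1 .
$$
Substitute the previous bound, use $\lambda\ge Ct\ge1$, and apply
$$
\tfrac14\|\tilde X-X^\circ\|^2\le\tfrac12\|\tilde X-X^*\|^2+\tfrac12\|X^\circ-X^*\|^2 .
$$
Rearranging proves the theorem. ∎
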